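\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cM}{\mathcal M}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Reg}{\operatorname{Reg}}

\begin{document}
\title{Nearly Minimax Causal Forests for Lipschitz Outcomes under Arbitrary Representations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Redundant columns can change a causal forest's treatment decisions, and merging columns that generate identical splits does not remove the problem. I characterize, up to logarithmic factors, how well treatment effects can be learned from any set of columns. The model has bounded outcomes, unconfounded treatment, and outcome regressions that are Lipschitz, with a fixed constant, after an unknown monotone recoding of each column. For every covariate distribution and propensity score, one index of the available splits gives both the minimax absolute error and the minimax treatment regret on target units declared before fitting. An honest forest that raises the multiplicity of splits left unresolved by earlier trees attains both within a factor of order \(\log n\,(\log n+\sqrt{\log M})\), where \(n\) is the sample size and \(M\) the number of columns. If the columns are monotone transformations of bounded-degree polynomials in \(d\) covariates, and weak overlap conditions hold, its error is \(O(n^{-1/(d+2)})\) up to this factor.
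\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

Suppose two analysts must decide who should be offered job training, and both observe age and prior earnings. The first gives these two variables to a causal forest. The second adds earnings brackets, top-coded earnings, squared deviations from several reference levels, and interactions with age. The added columns contain no new information, but they are not copies of the old ones. Some offer fewer splits, some offer new splits, and some differ from an existing column on a handful of observations. How should the second analyst's forest divide its attention among them, and how much accuracy must be lost?

\citet{niu2026} shows that the first question matters. In a two-covariate model, a forest that samples columns uniformly can omit a component of the conditional average treatment effect (CATE) when the other covariate has many monotone copies. Under the default candidate count, this happens once the number of copies grows faster than the squared tree depth. The remedy proposed there is to sample classes of columns that generate identical splits. It removes exact copies and leaves other redundancy in place. Proposition~\ref{prop:class} below gives about \(\log^3n\) quadratic columns on which no merging occurs and the forest is inconsistent.

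The main result answers both questions for an arbitrary set of columns. It assumes bounded outcomes and unconfoundedness. It also assumes that each arm's outcome regression is Lipschitz after some unknown monotone recoding of the columns, so the model favors neither earnings nor log earnings. The covariate distribution, the propensity score, and the distribution of the units to be assigned are unrestricted.

Their joint effect is summarized by the \emph{fragmentation index} \(\Lambda_n\). Choose \(m\) splits, and call a resulting cell sparse if the expected number of observations in one of its treatment arms is at most \(m^2\). The index is the largest attainable ratio of the target mass in sparse cells to \(m\). Theorem~\ref{thm:main} shows that every procedure has worst-case treatment regret at least \(\Lambda_n/32\). It also gives a polynomial-time honest forest whose mean absolute CATE error, and hence whose regret, is of order at most
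\[
\log n\,\bigl(\log n+\sqrt{\log M}\bigr)\,\Lambda_n
\]
for \(M\) columns and a fixed Lipschitz constant. Both losses are measured on \(n\) target units whose covariates are available at fitting time. The two bounds hold design by design, and the forest has no bandwidth, dimension, or propensity score to supply.

The forest uses multiplicity as its remedy. Each distinct split starts with multiplicity one. After a tree is grown, a split's multiplicity rises according to how often it separates a target unit from the observations used to predict that unit. Using a split also resolves its near copies, so a large group of similar splits loses sampling weight relative to a neglected one. No groups have to be identified.

For the second analyst, the cost of redundancy is therefore at most logarithmic. Under weak overlap conditions, monotone transformations of bounded-degree polynomials in \(d\) covariates give \(\Lambda_n=O(n^{-1/(d+2)})\). The order of the error bound is the same for \(d\) columns as for \(n^{\log n}\) columns.

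The paper builds on honest forests \citep{wager2018,athey2019} and on the analyses of redundant predictors by \citet{louppe2014} and \citet{niu2026}. From the latter I take the view of a representation as a library of split actions on a declared array. \citet{chi2022} and \citet{klusowski2024} bound the risk of forests of classification and regression trees (CART) under impurity-decrease or additivity conditions, and \citet{mei2026} study how sampled candidates allocate population splits. Minimax rates are known for Mondrian forests in fixed coordinates \citep{mourtada2020} and for greedy forests under spectral conditions \citep{vu2026}. \citet{kpotufe2009} obtains tree rates governed by intrinsic dimension. \citet{pathak2022} and \citet{schmidthieber2022} give design-dependent rates under covariate shift, and \citet{stoye2012} studies minimax regret when covariates have bounded effects. The Lipschitz regression results in this list take the metric as given. Here it is unknown, and one forest must serve every metric that a recoding of the columns can produce. I know of no earlier forest guarantee that is nearly minimax for every representation and every design.

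The reweighting idea comes from computational geometry, where \citet{chazelle1989} and \citet{matousek1992} duplicate ranges to build spanning trees and partitions that no range crosses often. Its analysis is the multiplicative-weights argument \citep{freund1999}. Random candidate thresholds appear in \citet{geurts2006}, and the diameter bound for random cells is an \(\epsilon\)-net argument \citep{haussler1987}. \citet{yi2026} also grow trees sequentially for causal estimation, refitting balancing weights on observations. My contribution is the index and the matching of a reweighted forest to a lower bound for all procedures, without a dimension restriction on the splits.

Section~\ref{sec:model} sets out the model and the forest. Section~\ref{sec:results} states the minimax theorem and its consequences, Section~\ref{sec:array} gives two finite-array properties, and Section~\ref{sec:examples} presents two examples. Proofs are in Appendix~\ref{app:proofs}.

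\section{Model Setup}\label{sec:model}

Let \(X\) take values in a measurable space \(\mathcal X\), let \(W\in\{0,1\}\) be the treatment, and let \(Y=Y(W)\) be the observed outcome. Write \(P\) for the law of \((X,W)\), \(P_X\) for the law of \(X\), and \(e(x)\) for the propensity score. Put
\[
\mu_w(x)=\E\{Y(w)\mid X=x\},\qquad \tau=\mu_1-\mu_0.
\]
There are \(2n\) i.i.d. observations. Half form the splitting sample and half form the estimation sample \((X_l,W_l,Y_l)_{l=1}^n\). Independently, the covariates \(x_1,\ldots,x_n\) of the target units are drawn i.i.d. from a law \(Q\). The functions \(\mu_w\) are defined on all of \(\mathcal X\) and also describe the target population. The leading cases are \(Q=P_X\) and the covariate law of the treated.

For estimates \(\widehat\tau_i\) and decisions \(\widehat\pi_i\in\{0,1\}\), define
\[
\begin{aligned}
\Err(\widehat\tau)&=\E\,\frac1n\sum_{i=1}^n|\widehat\tau_i-\tau(x_i)|,\\
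\Reg(\widehat\pi)&=\E\,\frac1n\sum_{i=1}^n|\tau(x_i)|\,
\one\bigl\{\widehat\pi_i\ne\one\{\tau(x_i)>0\}\bigr\}.
\end{aligned}
\]

A representation is any measurable map \(R=(R_1,\ldots,R_M)\) from \(\mathcal X\) to \(\R^M\). Its split library \(\cS(R)\) consists of the sets \(\{R_j\le u\}\) and \(\{R_j<u\}\), for \(j\le M\) and \(u\in[-\infty,\infty]\), each identified with its complement. Let \(\delta_S(x,x')=|\one_S(x)-\one_S(x')|\) indicate that the split \(S\) separates \(x\) from \(x'\).

\begin{assumption}\label{ass:model}
Fix \(V\ge1\).
\begin{enumerate}
\item[(i)] \textnormal{Outcomes and assignment.} \(Y(0),Y(1)\in[0,1]\), and \(W\perp\{Y(0),Y(1)\}\mid X\).
\item[(ii)] \textnormal{Smoothness in some coding.} For each \(w\) there are nondecreasing functions \(\varphi_{wj}:\R\to[0,v_{wj}]\), with \(\sum_jv_{wj}\le V\), such that for all \(x,x'\in\mathcal X\),
\begin{equation}\label{eq:lipschitz}
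|\mu_w(x)-\mu_w(x')|\le\sum_{j=1}^M
\bigl|\varphi_{wj}(R_j(x))-\varphi_{wj}(R_j(x'))\bigr|.
\end{equation}
\end{enumerate}
\end{assumption}

Write \(\cM(R,V)\) for the set of outcome laws satisfying Assumption~\ref{ass:model}. When the columns lie in \([0,1]\), recodings that are linear on that interval give the usual Lipschitz condition, with arbitrary interactions. Step recodings allow jumps. For example, any \([0,1]\)-valued decision tree with at most \(V\) splits satisfies \eqref{eq:lipschitz}. Adding columns never invalidates the assumption.

For a finite set \(A\subset\cS(R)\), let \(C_A(x)\) be the cell of points that no member of \(A\) separates from \(x\). Measure a cell by its scarcer arm,
\[
p(C)=\min_{w\in\{0,1\}}P(X\in C,\ W=w).
\]
The fragmentation index is
\begin{equation}\label{eq:index}
\Lambda_n=\Lambda_n(R,P,Q)=
\sup_{m\in\{1,2,\ldots\}}\ \sup_{\substack{A\subset\cS(R)\\|A|\le m}}\
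\frac1m\,Q\bigl\{x:\ n\,p(C_A(x))\le m^2\bigr\}.
\end{equation}
It depends on the representation only through its library. Taking \(m=\lceil\sqrt n\rceil\) shows that
\begin{equation}\label{eq:floor}
\Lambda_n\ge\frac1{2\sqrt n}.
\end{equation}

The \emph{reweighted forest} works on the array of all \(3n\) covariate rows. Let \(\cS_n\) be the set of distinct unordered partitions of these rows induced by \(\cS(R)\), including the trivial one, so that \(1\le|\cS_n|\le3nM\). Give each \(S\in\cS_n\) the multiplicity \(c_1(S)=1\), and put \(\bar r=\lfloor\log_4n\rfloor\). Trees \(b=1,\ldots,B\) are built in order by the following steps.

\emph{Sampling.} Using fresh randomness, draw \(2^{\bar r}\) splits independently with probabilities \(\theta_b(S)=c_b(S)/\sum_{S'}c_b(S')\). Let \(A_r\) contain the first \(2^r\) draws.

\emph{Growth.} Begin with an open root and run stages \(r=0,\ldots,\bar r\). In stage \(r\), as long as the rows of some open leaf are divided by a member of \(A_r\), split that leaf by one such member. A child is open if it contains at least \(4^r\) estimation observations from each arm, and is closed otherwise. This status is assigned once, when the child is created.

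The \emph{choice rule} decides which available split to use. It can be any measurable function of the current tree, the sampled partitions, the treatment indicators, the splitting-sample outcomes, and independent randomness. Maximizing a CART gain on the splitting sample is one such rule. Estimation outcomes are never used in growth.

\emph{Prediction.} For target row \(i\), take the last open node on its path. Let \(D_b(i,w)\) be the estimation observations of arm \(w\) in that node, and let \(n_b(i)=\min_w|D_b(i,w)|\). The tree predicts the mean outcome in \(D_b(i,1)\) minus the mean outcome in \(D_b(i,0)\).

\emph{Reweighting.} For every \(S\in\cS_n\), compute the crossing rate \(\chi_b(S)\in[0,1]\) and update the multiplicity by
\begin{equation}\label{eq:update}
\begin{aligned}
\chi_b(S)&=\frac1{2n}\sum_{i=1}^n\sum_{w=0}^1
\frac1{|D_b(i,w)|}\sum_{l\in D_b(i,w)}\delta_S(x_i,X_l),\\
c_{b+1}(S)&=c_b(S)\{1+\chi_b(S)\}.
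\end{aligned}
\end{equation}

The forest estimate \(\widehat T_i\) is the average of the \(B\) tree predictions. If an arm is absent from the whole estimation sample, set \(\widehat T_i=0\), \(\chi_b=0\), and \(n_b(i)=1\). A tree has at most \(3n\) leaves, so with \(B=n\) and the CART choice rule the computation is polynomial in \(n\) and \(M\). The procedure uses none of \(V\), \(\varphi_{wj}\), \(P\), or \(Q\).

\section{Minimax Error and Treatment-Rule Regret}\label{sec:results}

The fragmentation index determines how hard the problem is, and the reweighted forest comes within logarithmic factors of that limit. Put
\[
L_n=\log n\,\bigl(\log n+\sqrt{\log M}\bigr).
\]

\begin{theorem}[Near-minimaxity for every representation]\label{thm:main}
There is an absolute constant \(C_0\) such that, for all \(n\ge3\), \(B\ge n\), and \(V\ge1\), all \(R\), \(P\), and \(Q\), and every choice rule,
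\begin{equation}\label{eq:lower}
\frac{\Lambda_n}{32}
\le\inf_{\widehat\pi}\sup_{\cM(R,V)}\Reg(\widehat\pi)
\le\inf_{\widehat\tau}\sup_{\cM(R,V)}\Err(\widehat\tau)
\end{equation}
and
\begin{equation}\label{eq:upper}
\sup_{\cM(R,V)}\Reg\bigl(\one\{\widehat T>0\}\bigr)
\le\sup_{\cM(R,V)}\Err(\widehat T)
\le C_0VL_n\Lambda_n.
\end{equation}
The infima range over all procedures, including those that know \(P\) and \(Q\).
\end{theorem}

Both bounds come from the same cells. With \(m\) splits, the model allows each cell its own effect of size proportional to \(1/m\). The sign of such an effect cannot be learned reliably from \(m^2\) observations, which gives the lower bound. For each choice of splits these alternatives share one recoding, so revealing the recoding would not improve the worst case beyond the factor in \eqref{eq:upper}.

In the other direction, a target unit whose cell still has \(m^2\) observations per arm after \(m\) random splits has sampling error of order \(1/m\). A further random split separates it from its neighbors with probability of order at most \((\log n)/m\). The index limits the share of units whose cells run out of observations at each stage. Together these facts control the crossing rate of a typical split under any multiplicities. Reweighting extends that control to every split, and hence to every recoding.

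The theorem needs no overlap condition, because poor overlap enters both bounds through \(p(C)\). In an experiment with \(e\equiv1/2\), smoothness of the baseline outcome can also be dropped. Draw an independent fair coin \(W'\) and put \(Y'=\{1+(2W'-1)(2W-1)(2Y-1)\}/2\). The data \((X,W',Y')\) have arm means \((1\pm\tau)/2\), so \eqref{eq:upper} applies to them whenever \(\tau\) satisfies \eqref{eq:lipschitz}.

The worst case over experimental designs has a combinatorial description. Let \(\Pi_R(m)\) be the largest number of nonempty cells generated by at most \(m\) splits in \(\cS(R)\). This is the dual shatter function of the library.

\begin{corollary}[Worst-case designs]\label{cor:cells}
Let \(R\) be nonconstant, \(e\equiv1/2\), and \(Q=P_X\). Then
\[
\frac{G_n}2\le\sup_{P_X}\Lambda_n\le2G_n,
\qquad
G_n=\max_{m\ge1}\min\left\{\frac1m,\frac{m\,\Pi_R(m)}n\right\}.
\]
\end{corollary}

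Thus a library with \(\Pi_R(m)\asymp m^d\) behaves like \(d\) covariates, up to the factor \(L_n\). The next result applies this observation to common dictionaries, allowing for measurement error and limited overlap.

\begin{corollary}[Redundant dictionaries]\label{cor:dictionary}
Let \(Z=Z(X)\in\R^d\) have any distribution. Suppose every split in \(\cS(R)\) agrees, outside a set of \(P_X\)-probability at most \(\varepsilon\), with \(\{g(Z)\le0\}\) or \(\{g(Z)<0\}\) for some polynomial \(g\) of degree at most \(D\), where \(D\ge1\). The exceptional set may depend on the split. Suppose also that, for a constant \(\kappa\),
\begin{equation}\label{eq:overlap}
Q\le\kappa P_X,\qquad
P_X\bigl\{\min(e,1-e)\le u\bigr\}\le\kappa u^{1/(d+1)}
\quad\text{for all }u>0.
\end{equation}
Then
\[
\Lambda_n\le50D\kappa(\kappa+1)\,n^{-1/(d+2)}+\kappa\varepsilon.
\]
Under Assumption~\ref{ass:model}, with \(B\ge n\ge3\), the reweighted forest's error and regret are at most \(C_0VL_n\) times this bound.
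\end{corollary}

With \(\varepsilon=0\), the condition on splits holds whenever each column is a weakly monotone function of such a polynomial. This includes logarithms, brackets, threshold dummies, top-coding, squares, interactions, and linear indices. Positive \(\varepsilon\) accommodates noisy versions of these columns. The forest is not told \(Z\), \(d\), or \(D\). Condition \eqref{eq:overlap} permits propensity scores arbitrarily close to zero and one.

The exponent cannot be improved even without redundant columns. Let \(X\) be uniform on \([0,1]^d\), with \(R(X)=X\), \(e\equiv1/2\), and \(Q=P_X\). A regular grid of at most \(m\) splits has cells of mass at most \((d/m)^d\). Every cell is sparse at \(m=\lceil(d^dn)^{1/(d+2)}\rceil\), so \(\Lambda_n\ge1/m\) for this \(m\).

Corollary~\ref{cor:dictionary} also limits disagreement between analysts. Suppose two representations satisfy its conditions and both retain columns for which Assumption~\ref{ass:model} holds. Where their decisions differ, one of them is wrong. The expected share of target units that have \(|\tau|\ge\gamma\) and receive different decisions is therefore at most the sum of the two regret bounds divided by \(\gamma\).

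\section{Finite-Array Invariance and Error Bounds}\label{sec:array}

The reweighted forest is exactly invariant to redundancy that adds no split, and it produces a bound on its own error. Let \(\mathcal D\) contain all covariates, treatment indicators, splitting-sample outcomes, and forest randomization. Define
\begin{equation}\label{eq:certificate}
\chi^*=\max_{S\in\cS_n}\frac1B\sum_{b=1}^B\chi_b(S),
\qquad
\widehat E_V=4V\chi^*+\frac1{nB}\sum_{b=1}^B\sum_{i=1}^nn_b(i)^{-1/2}.
\end{equation}
Both quantities can be computed from \(\mathcal D\).

\begin{proposition}[Reweighted forest on the declared array]\label{prop:array}
\leavevmode
\begin{enumerate}
\item[(i)] Orient each member of \(\cS_n\) by the side containing the first row, and order the members lexicographically. If two representations induce the same \(\cS_n\), then a common choice rule and common randomization give identical trees, predictions, and values of \(\widehat E_V\).
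\item[(ii)] Under Assumption~\ref{ass:model},
\begin{equation}\label{eq:conditional}
\E\left[\frac1n\sum_{i=1}^n|\widehat T_i-\tau(x_i)|\ \middle|\ \mathcal D\right]\le\widehat E_V.
\end{equation}
If \(B\ge n\ge3\) and the choice rule ignores outcomes, then \(\Lambda_n/32\le\E\widehat E_1\le C_0L_n\Lambda_n\).
\end{enumerate}
\end{proposition}

Part (i) covers the changes of representation treated by \citet{niu2026}. It also covers adding any weakly monotone function of a retained column, such as a bracket or a top-coded version. By part (ii), covariates and treatment indicators alone give a statistic whose mean is within logarithmic factors of the minimax error over \(\cM(R,1)\).

A point \(x\) outside the declared array can be handled by substituting it for a uniformly chosen target row and refitting. The expected \(L^1(Q)\) error of the resulting function of \(x\) equals \(\Err(\widehat T)\).

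\section{Two Examples}\label{sec:examples}

\subsection{Centered Squares}

The first example separates reweighting from class sampling. Let \(X\) be uniform on \([0,1]^2\), with coordinates \(Z_1\) and \(Z_2\). Take \(e\equiv1/2\), \(Q=P_X\), \(\mu_0=0\), and \(\mu_1=\one\{Z_2\ge1/2\}\). With \(M=\lceil\log^3n\rceil\), use the columns
\[
Z_1,\qquad Z_2,\qquad \{Z_1-j/(2M)\}^2,\quad j=1,\ldots,M-2.
\]

\begin{proposition}[Failure of class sampling]\label{prop:class}
With probability tending to one, no two of these columns generate the same splits on the training sample, so class sampling reduces to column sampling. Consider a forest grown from the training sample whose trees have uniformly bounded predictions and depth \(O(\log n)\). Suppose each node takes a fresh uniform sample of candidate columns, independently of the data, with expected size \(O(\sqrt M)\). Its error is at least \(1/2-o(1)\). The reweighted forest with \(B\ge n\) has error \(O(n^{-1/4}\log^2n)\).
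\end{proposition}

Balanced splits give the depth condition, and the default \texttt{grf} candidate count satisfies the size condition. The failure is the omission mechanism of \citet{niu2026}, produced here by columns that cannot be merged.

\subsection{The Logarithmic Factor}

When \(M\le n^{\log n}\), the factor \(L_n\) has order \(\log^2n\). The second example shows that \eqref{eq:upper} cannot hold for all choice rules with a factor of smaller order.

\begin{proposition}[Sharpness of the upper bound]\label{prop:sharp}
There is a constant \(c>0\) with the following property. For all large \(n\), there are a representation with \(M\le n\) and a design with \(e\equiv1/2\) and \(Q=P_X\) such that every choice rule that ignores outcomes gives
\[
\sup_{\cM(R,1)}\Err(\widehat T)\ge c\,(\log n)^2\Lambda_n.
\]
\end{proposition}

This compares the forest with the index. It leaves open how close an outcome-dependent rule can come to the minimax error.

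\section{Conclusion}\label{sec:conclusion}

For bounded, unconfounded outcomes that are Lipschitz in some monotone coding, the statistical cost of a representation is governed by how quickly its splits fragment the population. Up to logarithmic factors, the fragmentation index gives the minimax absolute error and regret for each design, and a forest that learns its own split multiplicities attains them. Under weak overlap conditions, bounded-degree polynomial redundancy leaves the convergence exponent of the bound unchanged.

The guarantee is a worst case over all outcome regressions that the columns allow. An independent but irrelevant covariate can therefore raise the index, and the theorem does not show that a CART choice rule learns to ignore it. Nor does it give optimal squared error or pointwise confidence intervals.

\clearpage
\begin{appendix}

\section{Proofs}\label{app:proofs}

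\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \(\one\{\widehat\tau_i>0\}\ne\one\{\tau(x_i)>0\}\), then \(|\tau(x_i)|\le|\widehat\tau_i-\tau(x_i)|\). This proves the comparisons between regret and error in \eqref{eq:lower} and \eqref{eq:upper}. Below, \(\lesssim\) hides only absolute constants.

\medskip\noindent\emph{Lower bound.}
The argument is Assouad's method \citep[Chapter 2]{tsybakov2009}. Fix \(m\) and \(A\subset\cS(R)\) with \(|A|\le m\). Call a cell \(C\) of \(A\) sparse if \(np(C)\le m^2\), and let \(U\) be the union of the sparse cells. For each sparse cell, choose an arm \(w_C\) attaining \(p(C)\) and a sign \(\xi_C\in\{-1,1\}\). With \(a=1/(4m)\), set
\[
\mu_w(x)=
\begin{cases}
1/2+a\xi_C,&x\text{ lies in a sparse cell }C\text{ and }w=w_C,\\
1/2,&\text{otherwise}.
\end{cases}
\]
Given \((X,W)\), let the potential outcomes be independent Bernoulli variables with these means.

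Each split in \(A\) has a side whose indicator is a nondecreasing function of one column. Let \(\varphi_{wj}\) be \(1/m\) times the sum of the indicators assigned to column \(j\). Then we may take \(\sum_jv_{wj}\le1\). The right side of \eqref{eq:lipschitz} is at least \(1/m\) for points in different cells. The left side is at most \(2a\), and it is zero within a cell. All these laws therefore belong to \(\cM(R,1)\subset\cM(R,V)\).

Reversing one sign \(\xi_C\) changes the law of an observation only on \(\{X\in C,W=w_C\}\). Since \(2a\le1/2\), the Kullback--Leibler divergence between the two laws of the \(2n\) observations is
\[
2np(C)\cdot2a\log\frac{1+2a}{1-2a}\le2m^2\cdot9a^2=\frac98.
\]
By Pinsker's inequality, their total variation distance is at most \(3/4\). Draw the signs independently and uniformly, and condition on the target covariates. If \(x_i\) lies in a sparse cell \(C\), then \(|\tau(x_i)|=a\), and the optimal decision changes with \(\xi_C\). Given the other signs, any decision for this unit is wrong with probability at least \((1-3/4)/2=1/8\). The average regret is thus at least \(aQ(U)/8=Q(U)/(32m)\). Taking the supremum over \(m\) and \(A\) proves \eqref{eq:lower}.

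\medskip\noindent\emph{Conditional error.}
We first prove \eqref{eq:conditional}. If an arm is absent from the estimation sample, the error is at most \(1=\widehat E_V\). Otherwise every \(D_b(i,w)\) is nonempty and determined by \(\mathcal D\). Given \(\mathcal D\), the estimation outcomes are independent, with means \(\mu_{W_l}(X_l)\) and variances at most \(1/4\). The prediction of tree \(b\) for row \(i\) therefore has conditional standard deviation at most \(n_b(i)^{-1/2}\).

For the bias, put \(S_{wjz}=\{x:\varphi_{wj}(R_j(x))\le z\}\). Monotonicity makes this set a member of \(\cS(R)\), and \eqref{eq:lipschitz} becomes
\[
|\mu_w(x)-\mu_w(x')|\le\sum_{j=1}^M\int_0^{v_{wj}}\delta_{S_{wjz}}(x,x')\,dz.
\]
By \eqref{eq:update}, for each arm \(w\),
\[
\frac1{nB}\sum_{b,i}\frac1{|D_b(i,w)|}\sum_{l\in D_b(i,w)}|\mu_w(X_l)-\mu_w(x_i)|
\le\sum_j\int_0^{v_{wj}}\frac2B\sum_b\chi_b(S_{wjz})\,dz
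\le2V\chi^*.
\]
Adding the two arms and the noise terms gives \eqref{eq:conditional}. It remains to show that
\begin{equation}\label{eq:proof-goal}
\E\widehat E_V\lesssim VL_n\Lambda_n.
\end{equation}

\medskip\noindent\emph{From a typical split to every split.}
Let \(\bar\chi_b=\sum_S\theta_b(S)\chi_b(S)\). The update multiplies the total multiplicity by \(1+\bar\chi_b\). For \(t\in[0,1]\), we have \(\exp(t/2)\le1+t\le\exp(t)\). Hence, for every \(S\in\cS_n\),
\[
\exp\Bigl\{\frac12\sum_b\chi_b(S)\Bigr\}
\le c_{B+1}(S)\le\sum_{S'}c_{B+1}(S')
\le|\cS_n|\exp\Bigl\{\sum_b\bar\chi_b\Bigr\}.
\]
Put \(\lambda=\log(16M^2n^3)\), which exceeds \(\log|\cS_n|\). Then
\begin{equation}\label{eq:proof-weights}
\chi^*\le\frac{2\lambda}B+\frac2B\sum_{b=1}^B\bar\chi_b.
\end{equation}

\medskip\noindent\emph{A single tree.}
Fix \(b\). Say that target row \(i\) is supported at stage \(r\) if its cell under \(A_r\) contains at least \(4^r\) estimation observations from each arm. Cells shrink and the requirement grows with \(r\), so the supported stages form an initial segment. Let \(r_i\) be the last of them, with \(r_i=-1\) if there is none.

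Suppose \(r_i\ge0\). A node created on the path of \(i\) in a stage \(r\le r_i\) is defined by members of \(A_r\). It contains the \(A_r\)-cell of \(i\) and is therefore open. At the end of stage \(r_i\), the leaf containing \(i\) is open and no member of \(A_{r_i}\) divides it. Its rows are thus exactly those of the \(A_{r_i}\)-cell. The node used for prediction is this leaf or an open descendant created in a later stage. Consequently,
\begin{equation}\label{eq:proof-node}
n_b(i)\ge4^{r_i},\qquad
\delta_S(x_i,X_l)=0
\quad\text{for }S\in A_{r_i},\ l\in D_b(i,0)\cup D_b(i,1).
\end{equation}
The first inequality also holds when \(r_i=-1\).

Put \(\rho_b(i,l)=\sum_S\theta_b(S)\delta_S(x_i,X_l)\), and condition on the data and the earlier trees. If \(\rho_b(i,l)>4\cdot2^{-r}\log n\), the probability that no member of \(A_r\) separates this pair is \(\{1-\rho_b(i,l)\}^{2^r}\le n^{-4}\). There are \(n^2\) pairs and at most \(n\) stages. Outside an event of probability \(1/n\), \eqref{eq:proof-node} therefore gives
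\[
\rho_b(i,l)\le4\cdot2^{-r_i}\log n
\qquad\text{for all }i\text{ and all }l\in D_b(i,0)\cup D_b(i,1).
\]
For \(r_i=-1\), this follows from \(\rho_b\le1\). The quantity \(\bar\chi_b\) is an average of these distances that gives weight \(1/n\) to each target row. With \(h_b=\E\,n^{-1}\sum_i2^{-r_i}\), we obtain
\begin{equation}\label{eq:proof-tree}
\E\bar\chi_b\le4h_b\log n+\frac1n,
\qquad
\E\,\frac1n\sum_in_b(i)^{-1/2}\le h_b.
\end{equation}

The multiplicities depend on the data, so we bound \(h_b\) uniformly over the sampled splits. Let \(q_r\) be the largest share, over \(A\subset\cS_n\) with \(|A|\le2^r\), of target rows whose cell has fewer than \(4^r\) estimation observations in some arm. A row with \(r_i=r-1\) is unsupported at stage \(r\). Hence
\begin{equation}\label{eq:proof-stages}
h_b\le2^{-\bar r}+\sum_{r=0}^{\bar r}2^{1-r}\,\E q_r.
\end{equation}

\medskip\noindent\emph{From sample cells to population cells.}
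We replace the library by a finite deterministic grid. Let \(J=4Mn^3\). For column \(j\), take the quantiles of orders \(1/J,\ldots,(J-1)/J\) of \(R_j\) under \((P_X+Q)/2\). Removing them from the real line leaves open gaps. Each gap has probability at most \(1/J\) under the mixture, and so at most \(2/J\) under either \(P_X\) or \(Q\). Let \(\mathcal G\subset\cS(R)\) contain the strict and weak threshold splits at these quantiles, for all columns.

Let \(\Omega_1\) be the event that no gap of any column contains two of the \(2n\) estimation and target rows. These rows are independent, so
\[
\Prb(\Omega_1^c)\le M\cdot2n^2\cdot\frac2J=\frac1n.
\]
On \(\Omega_1\), a threshold inside a gap can be moved to one end of the gap without moving any of these rows across it. Every split then agrees on these rows with a member of \(\mathcal G\) or with the trivial split.

Fix \(r\) and put \(m=2^r\). The sides of the grid splits, together with \(\mathcal X\), number at most \(4MJ=\exp(\lambda)\). There are therefore at most \(\exp(m\lambda)\) sets \(A\subset\mathcal G\) with \(|A|\le m\). All their cells are intersections of at most \(m\) sides, so these also number at most \(\exp(m\lambda)\) in total.

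Let \(u=2m^2+4m\lambda\). A binomial variable \(N\) with mean greater than \(u\) satisfies
\[
\Prb(N<m^2)\le\exp(m^2)\,\E\exp(-N)\le\exp(m^2-u/2)=\exp(-2m\lambda).
\]
Let \(\Omega_2\) be the event that each of these cells with \(np(C)>u\) has at least \(m^2\) estimation observations from each arm. A union bound gives \(\Prb(\Omega_2^c)\le2\exp(-m\lambda)\le1/n\).

Put \(m'=\lceil\sqrt u\rceil\), so that \(m\le m'\le3(m+\sqrt{m\lambda})\). For \(A\subset\mathcal G\) with \(|A|\le m\), let \(N_A\) count the target rows with \(np(C_A(x_i))\le(m')^2\). By \eqref{eq:index}, \(N_A\) is binomial with mean at most \(nm'\Lambda_n\). Thus \(\E\exp(N_A)\le\exp(2nm'\Lambda_n)\), and Jensen's inequality yields
\[
\E\max_AN_A\le\log\sum_A\E\exp(N_A)\le m\lambda+2nm'\Lambda_n.
\]
On \(\Omega_1\cap\Omega_2\), we have \(nq_r\le\max_AN_A\). It follows that
\begin{equation}\label{eq:proof-sparse}
\E q_r\le6\bigl(2^r+2^{r/2}\sqrt\lambda\bigr)\Lambda_n+\frac{2^r\lambda+2}n.
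\end{equation}

\medskip\noindent\emph{Combining the bounds.}
By \eqref{eq:floor}, \(2^{-\bar r}\le2/\sqrt n\le4\Lambda_n\). Substituting \eqref{eq:proof-sparse} into \eqref{eq:proof-stages} gives, for every \(b\),
\[
h_b\lesssim\bigl(\log n+\sqrt\lambda\bigr)\Lambda_n+\frac{\lambda\log n}n.
\]
Since \(B\ge n\) and \(V\ge1\), equations \eqref{eq:certificate}, \eqref{eq:proof-weights}, and \eqref{eq:proof-tree} imply
\[
\E\widehat E_V\lesssim
V\left\{\log n\,\bigl(\log n+\sqrt\lambda\bigr)\Lambda_n+\frac{\lambda\log^2n}n\right\}.
\]
If \(\sqrt\lambda\log n\le\sqrt n\), the last fraction is at most \(\sqrt\lambda\log n/\sqrt n\le2\Lambda_n\sqrt\lambda\log n\). Otherwise \(\Lambda_n\sqrt\lambda\log n\ge1/2\), and we use the deterministic bound \(\widehat E_V\le5V\). In both cases,
\[
\E\widehat E_V\lesssim V\log n\,\bigl(\log n+\sqrt\lambda\bigr)\Lambda_n.
\]
Finally, \(\sqrt\lambda\lesssim\log n+\sqrt{\log M}\). This proves \eqref{eq:proof-goal} and hence \eqref{eq:upper}.
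\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cells}]
Here \(p(C)=P_X(C)/2\). The sparse cells of \(m\) splits have total mass at most \(\min\{1,2m^2\Pi_R(m)/n\}\), which gives the upper bound.

For the lower bound, fix \(m\), take at most \(m\) splits that generate \(\Pi=\Pi_R(m)\ge2\) cells, and select one point in each cell. If \(m^2\Pi\ge n\), let \(P_X\) be uniform on these points. Every cell is sparse, so \(\Lambda_n\ge1/m\). If \(m^2\Pi<n\), give mass \(m^2/n\) to each of \(\Pi-1\) points and the remainder to the last. Then \(\Lambda_n\ge(\Pi-1)m/n\ge m\Pi/(2n)\).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dictionary}]
We use the following consequence of the sign-pattern theorem \citep[Section 6.2]{matousek2002}: \(m\) polynomials of degree at most \(D\) on \(\R^d\) realize at most \((50Dm)^d\) sign vectors in \(\{-1,0,1\}^m\).

Fix \(A\) with \(|A|\le m\), and let \(U\) be the union of its sparse cells. Let \(F\) be the union of the exceptional sets of its splits, so that \(P_X(F)\le m\varepsilon\). Outside \(F\), the cell of a point is determined by the signs of at most \(m\) polynomials. At most \((50Dm)^d\) cells therefore meet the complement of \(F\).

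Write \(\bar e=\min(e,1-e)\). Every sparse cell satisfies \(\int_C\bar e\,dP_X\le p(C)\le m^2/n\). Hence
\[
\int_{U\setminus F}\bar e\,dP_X\le z,
\qquad z=\frac{(50D)^dm^{d+2}}n.
\]
For any \(u>0\), separating the points with \(\bar e\le u\) from the others and applying \eqref{eq:overlap} gives \(P_X(U\setminus F)\le\kappa u^{1/(d+1)}+z/u\). With \(u=z^{(d+1)/(d+2)}\),
\[
Q(U)\le\kappa\bigl\{(\kappa+1)z^{1/(d+2)}+m\varepsilon\bigr\}
\le m\bigl\{50D\kappa(\kappa+1)n^{-1/(d+2)}+\kappa\varepsilon\bigr\}.
\]
Divide by \(m\), take the supremum, and apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:array}]
For (i), the two forests start from the same ordered list of partitions and the same multiplicities. If their multiplicities agree before tree \(b\), common randomization gives the same draws. The choice rule then receives the same inputs at each step, so the nodes, predictions, and crossing rates agree. The updated multiplicities agree as well, and induction on \(b\) completes the argument.

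For (ii), inequality \eqref{eq:conditional} and the upper bound on \(\E\widehat E_1\) were established in the proof of Theorem~\ref{thm:main}. If the choice rule ignores outcomes, the law of \(\widehat E_1\) is the same throughout \(\cM(R,1)\). Then \eqref{eq:conditional} and \eqref{eq:lower} give \(\E\widehat E_1\ge\sup_{\cM(R,1)}\Err(\widehat T)\ge\Lambda_n/32\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:class}]
With probability tending to one, each interval \((j/(2M),(j+1)/(2M))\), for \(0\le j<2M\), contains two training values of \(Z_1\). Regard the column \(Z_1\) as having center zero. Two columns with different centers order a pair of points between those centers in opposite ways. They order a pair of points above \(1/2\) in the same way. Their rankings are thus neither equal nor reversed. The ranking of \(Z_2\) equals or reverses that of another column with probability at most \(2M/(2n)!\). There are almost surely no ties, so the first claim follows.

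Let \(f\) be the prediction function of the column-sampled forest. For \(x=(z_1,z_2)\), put \(x'=(z_1,1-z_2)\). A tree gives these points the same prediction unless \(Z_2\) is a candidate somewhere on the path to \(x\). That event has probability \(O(M^{-1/2}\log n)=o(1)\), uniformly in \(x\). Boundedness gives \(\E|f(x)-f(x')|=o(1)\), whereas \(|\tau(x)-\tau(x')|=1\) for almost every \(x\). The reflection preserves \(Q\), so the triangle inequality yields \(2\Err(f)\ge1-o(1)\).

The last claim is Corollary~\ref{cor:dictionary} with \(d=D=\kappa=2\), \(\varepsilon=0\), and \(V=1\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let \(K=\lfloor(\log_2n)/10\rfloor\) and \(M=4^K\). Index the columns by the field \(\mathbb F\) with \(M\) elements. For \(k=1,\ldots,K\), fix \(I_k\subset\mathbb F\) with \(|I_k|=M2^{-k}\). The covariate consists of three independent parts. The first is a stratum \(k\), drawn with probability
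\[
\pi_k=\frac{2^k}{2^{K+1}-2}\in\bigl[2^{k-K-1},\,2^{k-K}\bigr].
\]
The second is a uniform pair \((\alpha,\beta)\in\mathbb F^2\). The third is a family of independent fair bits \((\zeta_j)_{j\in\mathbb F}\). Call column \(j\) active if \(\alpha j+\beta\in I_k\). Set \(R_j=\zeta_j\) if it is active, and \(R_j=0\) otherwise. Given \(k\), the activity indicators are pairwise independent with mean \(2^{-k}\).

We first bound the index. Values \(m>K2^K\) contribute at most \(2^{-K}/K\) to \eqref{eq:index}. Let \(m\le K2^K\), and identify the nontrivial splits in \(A\) with at most \(m\) distinct columns. Suppose fewer than \(K\) of them are active at \(x\). The cell \(C_A(x)\) contains all points that share \((k,\alpha,\beta)\) and those active bits with \(x\). Hence
\[
np(C_A(x))\ge\frac n2\,2^{-K}M^{-2}2^{-K}\ge2^{4K-1}>m^2.
\]
A point in a sparse cell must therefore have at least \(K\) active columns in \(A\). The strata with \(m2^{-k}>K/2\) have total probability at most \(4m2^{-K}/K\). In each other stratum, Chebyshev's inequality bounds the conditional probability of at least \(K\) active columns by \(4m2^{-k}/K^2\). These strata contribute at most another \(4m2^{-K}/K\). Thus
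\[
\Lambda_n\le8\cdot2^{-K}/K.
\]

Now consider the \(M\) outcome laws with \(Y(0)=0\) and \(Y(1)=R_j(X)\), for \(j\in\mathbb F\). Each belongs to \(\cM(R,1)\). When both arms are present, \(\widehat T_i=\sum_l\omega_{il}R_j(X_l)\), with nonnegative weights that sum to one. The weights do not depend on \(j\), because the choice rule ignores outcomes. Since the columns are binary, the error for row \(i\), averaged over \(j\), equals
\[
\sum_l\omega_{il}\,\frac1M\sum_{j\in\mathbb F}|R_j(X_l)-R_j(x_i)|.
\]
If \(x_i\) has stratum \(k\) and \(\alpha\ne0\), it has exactly \(M2^{-k}\ge2^K\) active columns. Its bits in these columns are independent of the estimation sample. By Hoeffding's inequality, with probability at least \(1-n\exp(-2^K/8)\), every estimation row differs from \(x_i\) in at least a quarter of them. Conditional on \(k\), the averaged error is therefore at least \(2^{-k}/4\) with probability \(1-o(1)\), uniformly in \(k\). Consequently,
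\[
\sup_{\cM(R,1)}\Err(\widehat T)
\ge\frac{1-o(1)}4\sum_{k=1}^K\pi_k2^{-k}
\ge\frac{1-o(1)}8K2^{-K}
\ge\frac{1-o(1)}{64}K^2\Lambda_n.
\]
Since \(K\asymp\log n\), the claim follows.
\end{proof}

\end{appendix}

\end{document}
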